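# Entry That Shrinks Both Sides of a Platform Market with an Outside Option

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entry in the model of Chica, Guo and Lerman, where $N$ identical platforms serve two sides of a market with logit demand, linear externalities and an outside option. They show that entry raises participation on each side when within-side externalities are nonpositive and cross-side externalities are small. We show that without the smallness assumption, entry may benefit neither side. For every $N\ge4$, we construct a market in which one entrant lowers participation on both sides, removes all but an arbitrarily small fraction of each side's surplus, and raises every platform's profit. The market is congested, meaning that the symmetric part of its externality matrix is negative semidefinite. Its user equilibrium is unique at all prices, and its symmetric price equilibrium is unique before and after entry. We also determine how large the externalities must be. Among congested markets, for large $N$, the smallest ratio of externalities to taste heterogeneity at which entry can lower symmetric-equilibrium participation on both sides is of order $N^{3/2}$.

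**Keywords:** Entry, Outside Option, Two-sided Markets, Externalities, Congestion

## 1 Introduction

Policy toward platforms often aims to increase their number. The familiar objection is that entry splits a network whose members would prefer to be together. This objection seems to have no force when congestion outweighs network benefits, since an entrant then adds variety and also relieves crowding. If every user must join a platform, this reasoning is correct in the logit model: entry raises total user surplus and lowers each platform's profit.

Chica, Guo and Lerman (2025), henceforth CGL, allow users to stay out of the market. Their Propositions 5.2 and 5.3(i) show that entry raises participation and consumer surplus on each side whenever within-side externalities are nonpositive, provided that the cross-side externalities lie in a ball of unspecified radius. Beyond this ball, one might expect that entry can shift surplus between the sides but still helps at least one of them.

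We show that even this weaker statement is false, and we find the scale at which it fails. We call a market *congested* if the symmetric part of its externality matrix is negative semidefinite. Such markets cannot tip, because users have a unique equilibrium at any prices. We prove three main results about symmetric price equilibria.

First, for every $N\ge4$, there is a congested market where the $(N+1)$-st platform lowers participation on both sides, removes almost all of each side's surplus, and raises each platform's profit. One externality matrix works for all $N\ge 4$, and its cross-side entries are nonnegative.

Second, the harm can persist. For every integer $R\ge2$ and all large $L$, there is a congested market where each successive entrant from $L$ to $RL$ platforms shrinks both sides, while the profit of each platform grows more than $R$-fold. The externalities in this market are $O(L^{3/2})$ times the heterogeneity in tastes, with a constant that depends on $R$.

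Third, the exponent $3/2$ is optimal. In a congested market with $N\ge160$ platforms and externalities at most $N^{3/2}/13$ times the smaller heterogeneity parameter, entry enlarges at least one side, whatever the outside options.

In both constructions the symmetric equilibrium is unique, and we verify it against all price deviations. The harm is caused by the outside option. While platforms compete with each other for sellers, attracting buyers has the extra benefit of weakening rivals in the eyes of sellers. Entry can push sellers toward the outside option. This benefit then disappears, and competition for buyers softens.

**Related Literature.** The model descends from Rochet and Tirole (2003) and Armstrong (2006). The closest work besides CGL is Tan and Zhou (2021), who show that entry can raise prices and profits and lower consumer surplus in fully covered markets. With logit demand and linear externalities, a fall in total user surplus or a rise in profit in a covered market requires positive aggregate externalities (see (8) below). It therefore cannot occur in a covered version of our markets. We follow Tan and Zhou and CGL in describing a deviation by its market shares.

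CGL's Proposition 5.3(ii) also gives a region where consumer surplus falls with entry. That region requires positive within-side externalities of about $N/2$ times the heterogeneity parameter. It lies outside their sufficient condition for unique market shares, and its equilibrium is checked through a local second-order condition.

Anderson and Peitz (2020) study when entry moves the two sides of a media market in opposite directions. Peitz and Sato (2024) study entry with logit demand and logarithmic network effects. Ekmekci, White and Wu (2022) obtain market contraction when platforms compete in net fees. In one-sided markets, Chen and Riordan (2008) show that entry can raise prices, while Acemoglu and Ozdaglar (2007) and Nguyen et al. (2016) find adverse effects of competition under congestion. To our knowledge, neither the two-sided loss in congested markets nor the threshold $N^{3/2}$ has appeared before.

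**Organization of the Article:** Section 2 states the model, and Section 3 characterizes its symmetric equilibria. Section 4 presents the constructions and the matching bound. Section 5 discusses their economic meaning, and Section 6 concludes. The proofs are in the Appendix.

## 2 The Model

There are $N\ge2$ platforms and two sides $k\in\{b,s\}$, buyers and sellers, each of unit mass. When a side $k$ is fixed, $l$ denotes the other side. Logarithms and ratios of vectors are taken coordinatewise, and $\mathbf 1=(1,1)^T$.

(i) **Stage 2 (users).** Platform $i$ has prices $p^i\in\mathbb R^2$ and market shares $x^i=(x^i_b,x^i_s)^T$. A side-$k$ user obtains $\varepsilon^i_k-p^i_k+(\Phi x^i)_k$ from joining it and $\varepsilon^0_k+u^0_k$ from the outside option, where

$$\Phi=\begin{pmatrix}\phi_{bb}&\phi_{bs}\\ \phi_{sb}&\phi_{ss}\end{pmatrix}.$$

The shocks on side $k$ are i.i.d. Gumbel with scale $\beta_k>0$. Let $B=\operatorname{diag}(\beta_b,\beta_s)$. A *user equilibrium* consists of positive vectors $x^0,\dots,x^N$ with sum $\mathbf 1$ such that

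$$B\log(x^i/x^0)=\Phi x^i-p^i-u^0,\qquad i=1,\dots,N.\tag{1}$$

(ii) **Stage 1 (platforms).** Platforms choose prices simultaneously, and platform $i$ earns $p^i\cdot x^i$. As in CGL, a Nash equilibrium of this game is called a *competitive Nash equilibrium* (CNE).

A *market* is a triple $(\Phi,B,u^0)$, which is held fixed when $N$ changes. It is *congested* if $y^T\Phi y\le0$ for all $y\in\mathbb R^2$. Equivalently,

$$\phi_{bb}\le0,\qquad\phi_{ss}\le0,\qquad(\phi_{bs}+\phi_{sb})^2\le4\phi_{bb}\phi_{ss}.$$

Every market with negative within-side externalities and sufficiently small cross-side externalities is congested. We measure the size of the externalities by

$$F:=\frac{\max\{|\phi_{bb}|,|\phi_{bs}|,|\phi_{sb}|,|\phi_{ss}|\}}{\min\{\beta_b,\beta_s\}}.$$

At a symmetric outcome with prices $p$ and per-platform shares $x$, we write

$$t_k=Nx_k,\qquad W_k=-\beta_k\log(1-t_k),\qquad \pi=p\cdot x,\qquad z_k=\log(x_k/x_k^0).$$

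Here $t_k$ is participation, $W_k$ is the expected surplus of a user over the outside option, and $z_k$ is CGL's normalized net deterministic utility. Participation and surplus always move together. CGL's own measure of consumer surplus equals $\beta_k\log\big(\frac{N+1}{N}\frac{t_k}{1-t_k}\big)$ plus a constant, so it also falls whenever entry lowers $t_k$.

## 3 Equilibrium

### Stage 2 Solution

The first proposition is the usual uniqueness property of logit equilibria in stable games (Hofbauer and Sandholm, 2007).

**Proposition 3.1** (Unique market shares). *In a congested market, (1) has exactly one solution for every price profile.*

In particular, platforms with equal prices have equal shares.

### Stage 1 Solution

For $x\in(0,1/N)^2$, put $n=N-1$ and $x^0=\mathbf 1-Nx$, and define

$$A=\operatorname{diag}(\beta_k/x_k)-\Phi,\quad D=\operatorname{diag}(\beta_k/x^0_k),\quad P=A+nD,\quad G=D-nDP^{-1}D.\tag{2}$$

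We write $D_k$ for the diagonal entries of $D$. Lemma A.1 shows that $A$ and $P$ are invertible in all the cases we consider. Let

$$\mu=G^Tx,\qquad\nu=P^{-T}Dx.\tag{3}$$

These vectors satisfy

$$\mu=A^T\nu,\qquad x=D^{-1}\mu+n\nu.\tag{4}$$

The vector $\mu$ is a strategic markup. It records how a platform's expansion changes the value of its users' alternatives.

**Proposition 3.2** (FOC). *In a congested market, every symmetric CNE satisfies*

$$p=B\mathbf 1-\Phi^Tx+\mu,\tag{5}$$

$$Bz=(\Phi+\Phi^T)x-B\mathbf 1-\mu-u^0.\tag{6}$$

*Equation (6), with $x_k=1/(N+e^{-z_k})$, has a solution for every $u^0$.*

This is CGL's first-order condition in matrix form. The next proposition shows when it is sufficient.

**Proposition 3.3** (Global optimality). *In a congested market, a solution of (5)–(6) is a CNE if*

$$\mu_k\ge-\beta_k\quad\text{and}\quad\nu_k\ge-x_k\qquad\text{for }k\in\{b,s\}.\tag{7}$$

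*Condition (7) holds automatically if $|\phi_{lk}|\le N(N-1)\beta_k$ for both $k$.*

### The Covered Benchmark

Let both outside utilities tend to $-\infty$ in a congested market. Since $\mu$ is bounded (Lemma A.1), every solution of (6) has $x\to\mathbf 1/N$. Hence $G=(D^{-1}+nA^{-1})^{-1}$ tends to $A/n$, and $p\to(NB\mathbf 1-\Phi^T\mathbf 1)/(N-1)$, the price of Tan and Zhou (2021). Consequently,

$$\begin{aligned}W_k+u^0_k&\to\beta_k\Big(\log N-\frac N{N-1}\Big)+\frac{(\Phi\mathbf 1)_k}{N}+\frac{(\Phi^T\mathbf 1)_k}{N-1},\\ \pi&\to\frac{\beta_b+\beta_s}{N-1}-\frac{\mathbf 1^T\Phi\mathbf 1}{N(N-1)}.\end{aligned}\tag{8}$$

Because $\mathbf 1^T\Phi\mathbf 1\le0$, the sum of the two limiting surpluses increases with $N$, and the limiting profit decreases. Both conclusions can be reversed by finite outside options.

## 4 The Effects of Entry on the CNE

**The effect of one entrant.** In our first market, sellers value buyers, buyers are indifferent to sellers, and each side is congested:

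$$\Phi=\begin{pmatrix}-4&0\\4&-1\end{pmatrix}.\tag{9}$$

Here $y^T\Phi y=-(2y_b-y_s)^2$.

**Proposition 4.1** (Entry can remove the surplus of both sides). *Let $\Phi$ be given by (9). For every $N\ge4$ and $\delta\in(0,1)$, there are $\beta_b=\beta_s>0$ and $u^0\in\mathbb R^2$ such that the market has exactly one symmetric CNE with $N$ platforms and exactly one with $N+1$ platforms, and*

$$t_k(N+1)<t_k(N),\qquad W_k(N+1)<\delta\,W_k(N)\qquad(k\in\{b,s\}),$$

$$\pi(N+1)>\pi(N).$$

Thus CGL's Propositions 5.2 and 5.3(i) do not extend to arbitrary cross-side externalities. This remains so if one asks only that some side retain a fixed fraction of its surplus.

The table shows the limit of the construction for $N=4$, where $\beta_k\to0$ and $u^0\to(-31/30,\,5/12)^T$.

| Platforms | $p_b$ | $p_s$ | $t_s$ | $W_b$ | $\pi$ |
|---|---|---|---|---|---|
| 4 | $0$ | $1/3$ | $1$ | $1/30$ | $1200/14400$ |
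| 5 | $7/30$ | $23/120$ | $23/24$ | $0$ | $1201/14400$ |

Nearly all buyers participate in both cases, so their loss shows mainly in surplus. The sellers' surplus is small before entry, and their loss shows mainly in participation.

**The effect of sustained entry.** The preceding construction sends $\beta_k$ to zero and gives no bound on $F$. The next one controls $F$, and its conclusion holds over a long range of $N$.

**Proposition 4.2** (Sustained entry can shrink both sides). *For every integer $R\ge2$, there are constants $C$ and $L_0$ with the following property. For every integer $L\ge L_0$, there is a congested market with $\beta_b=\beta_s=1$ and $F\le CL^{3/2}$ such that:*

*(i) there is exactly one symmetric CNE for each $N\in\{L,\dots,RL\}$;*

*(ii) on this range, $t_b(N)$ and $t_s(N)$ are strictly decreasing;*

*(iii) on this range, $\pi(N)$ is strictly increasing, and $\pi(RL)>R\,\pi(L)$.*

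In this market sellers value buyers and buyers dislike sellers, as with advertisers and viewers.

**The size of the externalities.** We now show that externalities of a smaller order cannot produce this outcome. The bound applies to all solutions of the first-order condition, and it allows markets that are not congested.

**Proposition 4.3** (Entry enlarges at least one side). *Let $M>N\ge2$ and $0\le\eta<1/2$. Suppose that*

$$y^T\Phi y\le\eta N\,y^TBy\quad\text{for all }y\in\mathbb R^2\tag{10}$$

*and that*

$$40(N+F)^2<(1-2\eta)N^3.\tag{11}$$

*For any $u^0$, take any solution of (6) with $N$ platforms and any solution with $M$ platforms. Then $t_k(M)>t_k(N)$ for at least one side $k$.*

Congested markets correspond to $\eta=0$. For diagonal $\Phi$, the range $\eta<1/2$ agrees, to leading order in $N$, with the range of within-side externalities in CGL's Proposition 5.2.

**Corollary 4.4** (The threshold has order $N^{3/2}$). *Let $F_N$ be the infimum of $F$ over congested markets that have a symmetric CNE with $N$ platforms and a symmetric CNE with $N+1$ platforms such that $t_k(N+1)<t_k(N)$ on both sides. There is an absolute constant $C$ such that, for all large $N$,*

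$$N^{3/2}/13\le F_N\le CN^{3/2}.$$

*The lower bound holds for every $N\ge160$.*

**Remark 4.5** (One side can lose much earlier). Proposition 4.3 cannot promise a gain to both sides. For $N\ge3$, take $\beta_b=\beta_s=1$ and $\Phi=N\left(\begin{smallmatrix}-4&2\\2&-1\end{smallmatrix}\right)$. This market is congested, has $F=4N$, and satisfies the last condition of Proposition 3.3. When one platform enters, the sellers' limiting surplus in (8) changes by

$$\log\Big(1+\frac1N\Big)+\frac1{N(N-1)}-\frac1{N+1}-\frac1{N-1}<0.$$

Sellers therefore lose when both outside options are sufficiently poor.

## 5 Economic Discussion

**Why buyers pay more after entry.** Let $\rho_k=nD_k/P_{kk}\in(0,1)$. In the market (9), $\rho_s$ is the fraction of a platform's marginal sellers who come from rivals rather than from the outside option. The buyers' strategic markup is

$$\mu_b=\frac{\rho_b}{n}\,(\beta_b+4x_b-4\rho_sx_s).$$

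The last term is a discount. Taking buyers from rivals makes those rivals less attractive to sellers, which is valuable to the extent that rivals are the sellers' alternative. Entry reduces the number of buyers on each platform and drives some sellers out. Then $\rho_s$ falls from nearly one to nearly zero, and the discount disappears. The resulting price increase exceeds the buyers' gain from lower congestion.

**Why the exponent is $3/2$.** One entrant gives users a gain from variety of about $\beta_k/N$. In the market of Proposition 4.2, opposite cross-side externalities of size $\tau$ create a markup of order $\tau^2/(N^3\beta_k)$, and one entrant changes this markup by a fraction of order $1/N$. The two effects are comparable when $\tau$ has order $N^{3/2}\beta_k$.

**The coverage assumption can reverse a prediction.** In our markets, an analyst who omits the outside option would conclude from (8) that entry raises total user surplus and lowers profit. Both conclusions would be wrong. High participation does not protect against this error. In the table, at least $23/24$ of each side participates both before and after entry.

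## 6 Conclusions

In congested logit markets with an outside option, entry can harm both sides and benefit every platform, starting from any $N\ge4$. For large $N$, externalities of order $N^{3/2}$ relative to taste heterogeneity are necessary and sufficient for some congested market to lose participation on both sides.

Our results concern symmetric equilibria, and we do not exclude asymmetric ones. We have not settled whether a congested example exists for $N=2$ or $N=3$, and the constants in Corollary 4.4 do not match.

## A Appendix

We first prove a lemma and then the statements of Sections 3 and 4 in order.

Multiplying $\Phi$, $B$, $u^0$ and prices by a common positive constant leaves shares unchanged. In Lemma A.1 and in the proof of Proposition 4.3 we therefore normalize $\min_k\beta_k=1$, and we set

$$\Lambda=1+F/N,\qquad\epsilon=\Lambda^2/N.$$

**Lemma A.1** (Bounds on the markup). *Assume (10) with $0\le\eta\le1/2$. Let $K\ge N\ge2$ be real, and define (2)–(3) with $K$ platforms, so that $n=K-1$ and $x^0=\mathbf 1-Kx$. Put $q_k=\beta_k(1/x_k-\eta N)+nD_k$. Then $A$ and $P$ are invertible, and*

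$$0<(P^{-1})_{kk}\le\frac1{q_k},\qquad|(P^{-1})_{lk}|\le\frac{|\phi_{lk}|}{q_kq_l},\tag{12}$$

$$0<G_{kk}\le\min\{D_k,\,2\beta_k\Lambda^2\},\qquad|G_{lk}|\le\frac{|\phi_{lk}|}{n}\le2\Lambda,\tag{13}$$

$$|\mu_k|\le4\beta_k\min\Big\{\epsilon,\frac{\Lambda}{N\sqrt{x^0_k}}\Big\},\qquad|\nu_k|\le\frac{4\Lambda x_k}{N}.\tag{14}$$

*Proof.* We repeatedly use $x_k<1/K\le 1/N$, $n\ge K/2$ and $q_k\ge\beta_k/(2x_k)+nD_k$.

The matrix $\Gamma=\eta NB-\Phi$ has a positive semidefinite symmetric part. Hence $\Gamma_{kk}\ge0$ and $\det\Gamma\ge0$. Also $A=\operatorname{diag}(q_k-nD_k)+\Gamma$ has a positive definite symmetric part and is invertible. Since $P=\operatorname{diag}(q_k)+\Gamma$,

$$\det P=q_bq_s+q_b\Gamma_{ss}+q_s\Gamma_{bb}+\det\Gamma\ge q_kP_{ll}\ge q_kq_l.$$

This proves (12). The bound on $G_{lk}=-nD_lD_k(P^{-1})_{lk}$ follows from $q_k\geq nD_k$.

Next write $1/(P^{-1})_{kk}=a+nD_k$, where $a=\beta_k/x_k-\phi_{kk}-\phi_{bs}\phi_{sb}/P_{ll}$. By (12), $a>0$. Since $P_{ll}\ge q_l\ge N$, we have $a\le\beta_k/x_k+F+F^2/N$. Moreover,

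$$G_{kk}=\frac{D_ka}{a+nD_k}\in(0,D_k).$$

As a function of $a>0$, this expression is increasing with slope at most $1/n$. At $a=\beta_k/x_k$ it equals $\beta_k/(1-x_k)\le2\beta_k$. Hence $G_{kk}\le2\beta_k+(F+F^2/N)/n\le2\beta_k\Lambda^2$, which completes (13).

The geometric mean of the two bounds on $G_{kk}$ gives $G_{kk}\le2\beta_k\Lambda/\sqrt{x_k^0}$. Both bounds on $\mu_k=G_{kk}x_k+G_{lk}x_l$ follow.

Finally, $D_k/q_k\le2x_k/(x_k^0+2nx_k)\le2x_k$. Therefore (12) gives

$$|\nu_k|\le\frac{D_kx_k}{q_k}+\frac{FD_lx_l}{q_kq_l}\le\frac{2x_k}N+\frac{4Fx_k}{N^2}\le\frac{4\Lambda x_k}N.\qquad\blacksquare$$

**Proof of Proposition 3.1.** Existence follows from Brouwer's theorem applied to the logit choice probabilities. Let $(x^i)$ and $(y^i)$ be two solutions. Subtract their equations (1), take the inner product with $x^i-y^i$, and sum over $i\ge1$. Since the shares sum to $\mathbf 1$,

$$\sum_{i=0}^N\sum_k\beta_k(x^i_k-y^i_k)\log\frac{x^i_k}{y^i_k}=\sum_{i=1}^N(x^i-y^i)^T\Phi(x^i-y^i)\le0.$$

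Each term on the left is nonnegative, and it vanishes only if $x^i_k=y^i_k$. $\blacksquare$

**Proof of Proposition 3.2.** Fix the rivals' prices at the symmetric value $p$. If one platform has shares $\hat x$, the common shares $y$ of its rivals solve

$$\Phi y-B\log y+B\log(\mathbf 1-\hat x-ny)=p+u^0.$$

At $\hat x=y=x$, the Jacobian in $y$ is $-P$. Thus $y$ is locally a smooth function of $\hat x$, with derivative $-P^{-1}D$ at $x$. By Proposition 3.1, the platform obtains any $\hat x$ near $x$ by charging

$$\hat p=\Phi\hat x-B\log\hat x+B\log(\mathbf 1-\hat x-ny)-u^0.$$

The derivative of $\hat p$ at $x$ is $-(A+G)$. Stationarity of $\hat x\cdot\hat p$ gives $p=(A+G)^Tx$, which is (5). Substitution in (1) gives (6).

By (14), the right side of (6) is a bounded continuous function of $z\in\mathbb R^2$. Brouwer's theorem gives a solution. $\blacksquare$

**Proof of Proposition 3.3.** Let one platform deviate to an arbitrary $\hat p$. Denote the resulting shares by $\hat x$ for that platform, $y$ for each rival, and $y^0$ for the outside option. Put $w=B\log(x^0/y^0)$. By (1),

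$$\hat p=p+\Phi(\hat x-x)-B\log(\hat x/x)-w,\qquad w=\Phi(y-x)-B\log(y/x).\tag{15}$$

The functions $h(r)=r\log r-r+1$ and $j(r)=r-1-\log r$ are nonnegative, and their sum is $(r-1)\log r$. By (5) and (15), the gain from the deviation is

$$\hat x\cdot\hat p-x\cdot p=(\hat x-x)^T\Phi(\hat x-x)-\sum_k\beta_kx_kh(\hat x_k/x_k)-E,$$

where $E=\hat x\cdot w-\mu\cdot(\hat x-x)$. It suffices to show that $E\ge0$.

We have $\hat x-x=(x^0-y^0)+n(x-y)$ and, by (4), $x=D^{-1}\mu+n\nu$. Hence $E=E_0+nE_1$, where

$$E_0=(D^{-1}\mu+x^0-y^0)\cdot w-\mu\cdot(x^0-y^0),\qquad E_1=(\nu+x-y)\cdot w-\mu\cdot(x-y).$$

Use the definition of $w$ in $E_0$. In $E_1$, use the second equation of (15) and $\mu=A^T\nu$. This yields

$$E_0=\sum_kx^0_k\big[\beta_k\,h(y^0_k/x^0_k)+(\beta_k+\mu_k)\,j(y^0_k/x^0_k)\big],$$

$$E_1=-(y-x)^T\Phi(y-x)+\sum_k\beta_k\big[x_k\,h(y_k/x_k)+(x_k+\nu_k)\,j(y_k/x_k)\big].$$

Both are nonnegative under (7).

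For the last claim, apply (12)–(13) with $\eta=0$, so that $q_k\ge\beta_k/x_k$. They give

$$\mu_k\ge-\frac{|\phi_{lk}|}{Nn},\qquad\nu_k\ge-\frac{|\phi_{lk}|\,x_k}{\beta_kNn}.\qquad\blacksquare$$

**Preliminary fact for the constructions.** We use a standard consequence of the contraction mapping theorem, which we call *persistence*. Suppose that a sequence of maps converges in $C^1$ near a zero of the limit map, and that the limit has an invertible Jacobian there. Then, in some fixed neighborhood of that zero, each sufficiently late map has exactly one zero, and these zeros converge to it.

**Proof of Proposition 4.1.** Put

$$\Delta=\frac2{N(N+1)}-\frac1{N(N-1)}=\frac{N-3}{N(N^2-1)}>0.$$

Take $\theta\in(0,\Delta)$, to be chosen small, and define $u^0$ by

$$u^0_s=\frac2N-\frac1{N(N-1)}-\theta,\qquad u^0_b+2u^0_s=-\frac4{N(N+1)}-\theta.$$

Let $\beta_b=\beta_s=\beta$. Let $K\in\{N,N+1\}$ be the number of platforms, and put $n=K-1$. The matrix $P$ is triangular, so (3)–(4) give $\nu_b,\nu_s>0$ and

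$$\mu_s=\frac{\rho_s(\beta+x_s)}n,\qquad\mu_b=\frac{\rho_b(\beta+4x_b-4\rho_sx_s)}n,\qquad\frac1{\rho_k}=1+\frac{x^0_k}n\Big(\frac1{x_k}+\frac{|\phi_{kk}|}\beta\Big).\tag{16}$$

Write $\zeta_k=\beta z_k$. Equation (6) becomes

$$\zeta_s=-u^0_s-\beta+4x_b-2x_s-\mu_s,\qquad\zeta_b+2\zeta_s=\frac4{N(N+1)}+\theta-3\beta-\mu_b-2\mu_s.\tag{17}$$

*Step (i): All solutions have the same limit as $\beta\to0$.* The quantities $\zeta_k$, $x_k$ and $\rho_k$ are bounded along any sequence of solutions. Consider a limit point, denoted by the same letters. From $x_k=1/(K+e^{-\zeta_k/\beta})$ and (16), it has the following properties:

- If $\zeta_k>0$, then $x_k=1/K$ and $\rho_k=1$.
- If $\zeta_k<0$, then $x_k=0$.
- If $x_k<1/K$, then $\rho_k=0$ and $\zeta_k\le0$.

It also satisfies

$$\zeta_s=-u^0_s+4x_b-2x_s-\rho_sx_s/n,\tag{18}$$

$$\zeta_b+2\zeta_s=\frac4{N(N+1)}+\theta-\frac{4\rho_b(x_b-\rho_sx_s)+2\rho_sx_s}n.\tag{19}$$

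Suppose that $x_b<1/K$. Then $\rho_b=0$ and $\zeta_b\le0$, so (19) gives $2\zeta_s\ge2\Delta+\theta$. Hence $x_s=1/K$ and $\rho_s=1$. Now (18) gives

$$\zeta_s\le-u_s^0+\frac2K-\frac1{K(K-1)}\le\theta<\Delta,$$

a contradiction. Therefore $x_b=1/K$.

Let $K=N$. Equation (18) gives $\zeta_s\ge\theta>0$, so $x_s=1/N$ and $\rho_s=1$. Then (18)–(19) give

$$\zeta_s=\theta,\qquad\zeta_b=2\Delta-\theta.\tag{20}$$

Let $K=N+1$. If $x_s=1/K$, then (18) gives $\zeta_s\le\theta-\Delta<0$, which forces $x_s=0$, a contradiction. Thus $x_s<1/K$, $\rho_s=0$, $\zeta_s\le0$, and

$$\zeta_s=2/K-(\Delta-\theta)-2x_s.$$

If $\zeta_s<0$, then $x_s=0$ and the right side is positive. Hence $\zeta_s=0$. Equation (19) now gives $\zeta_b\ge\theta>0$, so $\rho_b=1$. Writing $\xi=(\Delta-\theta)/2$, we obtain

$$\zeta_s=0,\qquad x_s=\frac1{N+1}-\xi,\qquad\zeta_b=\theta.\tag{21}$$

*Step (ii): For small $\beta$, the solution is unique and is a CNE.* For $K=N$, use the coordinates $(\zeta_b,\zeta_s)$ near (20). There $x_k\to1/N$ and $\rho_k\to1$ in $C^1$.

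For $K=N+1$, use the coordinates $(\zeta_b,x_s)$ near (21). There $x_b\to1/K$, $\rho_b\to1$, $\rho_s\to0$ and $\zeta_s=\beta\log(x_s/(1-Kx_s))\to0$ in $C^1$.

In each case, (17) converges in $C^1$ to an invertible affine system. Persistence and Step (i) give exactly one solution for small $\beta$.

We already know that $\nu_b,\nu_s,\mu_s>0$. For $K=N$, we have $1/N-x_b=o(\beta)$, so (16) gives $\mu_b>0$. For $K=N+1$, we have $\mu_b\to4/(N(N+1))>0$. By Propositions 3.2 and 3.3, the solution is the unique symmetric CNE.

*Step (iii): Comparison.* Since $W_k=\beta\log(1+Ke^{\zeta_k/\beta})$,

$$W(N)\to(2\Delta-\theta,\ \theta),\qquad W(N+1)\to(\theta,\ 0).$$

By (5), $\pi=\beta(x_b+x_s)+(2x_b-x_s)^2+x\cdot\mu$. Therefore

$$\pi(N)\to\frac1{N(N-1)},\qquad\pi(N+1)\to\Big(\frac1{N+1}+\xi\Big)^2+\frac4{N(N+1)^2}.$$

The second limit minus the first equals

$$\frac{2(N-4)}{N(N-1)(N+1)^2}+\frac{(\Delta-\theta)^2}4-\frac\theta{N+1}.$$

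Choose $\theta$ so small that this is positive and $\theta<\delta(2\Delta-\theta)$. Then choose $\beta$ small. The inequalities for $W_k$ and $\pi$ follow, and the one for $t_k$ follows from that for $W_k$. $\blacksquare$

**Proof of Proposition 4.2.** Put $\sigma=13R$ and $\tau=\kappa L^{3/2}$, where $\kappa$ will depend only on $R$. Take

$$\Phi=\begin{pmatrix}-\sigma^2L&\sigma L-\tau\\ \sigma L+\tau&-L\end{pmatrix},\qquad u^0_s=\log L-1-v.$$

Since $y^T\Phi y=-L(\sigma y_b-y_s)^2$, the market is congested. For large $L$, we have $\tau>\sigma L$ and $F\le2\kappa L^{3/2}\le L(L-1)$. By Propositions 3.2 and 3.3, the symmetric CNEs with $N\ge L$ platforms are then exactly the solutions of (6). We choose $v$, $\kappa$, $L$ and $u^0_b$ in this order.

*Step (i): The system with all buyers served.* Write $r=N/L\in[1,R]$ and $t=t_s$. Equations (4) read $(D^{-1}A^T+nI)\nu=x$ and $\mu=A^T\nu$. They extend smoothly to $x^0_b=0$, where the matrix $D^{-1}A^T+nI$ is triangular and invertible. There $x_b=1/N$, $\nu_b=1/(Nn)$, and

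$$\nu_s=\frac1{P_{ss}}\Big(\frac t{N(1-t)}-\frac{\tau-\sigma L}{Nn}\Big),\qquad P_{ss}=\frac Nt+L+\frac n{1-t}.$$

Hence

$$\mu_b=\frac{N+\sigma^2L}{Nn}-(\tau+\sigma L)\nu_s,\qquad\mu_s=\frac{1+(Lt+\tau-\sigma L)/N}{n+(1-t)(L+N/t)}.\tag{22}$$

Define $g=z_b+u^0_b+1+\log r$. At finite outside options, $g$ differs from $\log(t_b/(1-t_b))$ by a constant independent of $N$. At $x_b^0=0$, equations (5)–(6) give

$$\log\frac t{1-t}=v+\log r+\frac{2(\sigma-t)}r-\mu_s,\tag{23}$$

$$g=\log r-\frac{2\sigma(\sigma-t)}r-\mu_b,\qquad L\pi=\frac{1+t}r+\frac{(\sigma-t)^2}{r^2}+\frac{\mu_b+t\mu_s}r.\tag{24}$$

By (22), $\mu_s$ is bounded and increasing in $t$. Thus (23) has exactly one solution $t\in(0,1)$, and this solution is nondegenerate. These formulas make sense for every real $r\in[1,R]$.

*Step (ii): The limit $L\to\infty$.* The expressions (22) are smooth in $(t,r,L^{-1/2})$, including at $L^{-1/2}=0$. With $\chi=t(1-t)$, they satisfy

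$$\mu_s\to0,\qquad\mu_b\to\kappa^2\Psi,\qquad\text{where }\Psi=\frac{\chi}{r^2(r+\chi)},$$

in $C^1$ on compact subsets of $(0,1)\times[1,R]$.

Let $t(r)$ solve (23) with $\mu_s=0$, and choose $v$ so that $t(R)=3/4$. This path does not depend on $\kappa$. For $\lambda=\log(t/(1-t))$, differentiation in $r$ gives

$$-r\lambda'=\frac{2(\sigma-t)-r}{r+2\chi}\ge\frac{25R-2}{R+1/2}\ge15.$$

So $t'<0$ and $t\ge3/4$ on $[1,R]$. It follows that $r\chi'/\chi=(2t-1)(-r\lambda')\ge15/2$. Since $4/5\le r/(r+\chi)\le1$,

$$r\frac d{dr}\log\frac\Psi r=\frac{r\chi'}\chi\cdot\frac r{r+\chi}-3-\frac r{r+\chi}\ge2.$$

Therefore $\Psi$ and $\Psi/r$ have positive derivatives on $[1,R]$, and $\Psi/r$ grows by a factor of at least $R^2$.

In the limit of (24), the only terms that depend on $\kappa$ are $-\kappa^2\Psi$ in $g$ and $\kappa^2\Psi/r$ in $L\pi$. Fix $\kappa$ so large that the limits satisfy

$$t'<0,\qquad g'<0,\qquad(L\pi)'>0\quad\text{on }[1,R],\qquad L\pi|_{r=R}>R\,L\pi|_{r=1}.\tag{25}$$

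By the implicit function theorem, the solution of (23) converges to $t(r)$ in $C^1([1,R])$. Hence (25) also holds for every sufficiently large finite $L$.

*Step (iii): A finite outside option for buyers.* Fix such an $L$ and an integer $N\in[L,RL]$, and let $u^0_b\to-\infty$. By (6) and (14), all solutions have $(g,z_s)$ in a fixed compact set. In these coordinates, $x^0_b\to0$ in $C^1$ on compact sets. Thus (6) converges in $C^1$ to the triangular system formed by (23) and the first equation of (24).

That system has a unique solution, which is nondegenerate. By compactness and persistence, (6) has exactly one solution when $u^0_b$ is sufficiently negative, and it converges to the solution of Step (i). Only finitely many $N$ are involved, so one value of $u^0_b$ preserves all the strict comparisons implied by (25). This proves (i)–(iii) with $C=2\kappa$. $\blacksquare$

**Proof of Proposition 4.3.** Use primes for the solution with $M$ platforms, and suppose that $t'_k\le t_k$ on both sides. Define

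$$d_k=x_k-x_k'>0,\qquad\ell_k=\log(x_k/x'_k)\ge Nd_k,\qquad\omega_k=\log(x^{0\prime}_k/x^0_k)\ge0,$$

$$U=\sum_k\beta_kd_k\ell_k,\qquad V=\sum_k\beta_kd_k\omega_k.$$

Then $U\ge N\,d^TBd>0$ and $V\ge0$. Subtract the two equations (6) and take the inner product with $d$. By (10),

$$U+V=2d^T\Phi d+d\cdot(\mu'-\mu)\le2\eta U+d\cdot(\mu'-\mu).\tag{26}$$

It remains to bound the change in the markup.

*Step (i): A path between the solutions.* Move the number of platforms $K$ and the participation vector linearly from $(N,t)$ to $(M,t')$. Define $x$, $x^0$, $\mu$ and $\nu$ along this path as in Lemma A.1. The intermediate points need not solve (6). Dots denote derivatives along the path. Since $Kx_k$ is nonincreasing,

$$\dot x_k<0,\qquad\dot x^0_k\ge0,\qquad\dot K/K\le|\dot x_k|/x_k.$$

From (2), we have $G^{-1}=D^{-1}+nA^{-1}$ and $A^{-1}G=P^{-1}D$. Differentiating (4) therefore gives

$$\dot\mu=G^T\dot x-G^T\operatorname{diag}(\dot x^0_k/\beta_k)\,\mu-\dot K\,G^T\nu+nDP^{-T}\dot A\,\nu,\tag{27}$$

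where $\dot A=\operatorname{diag}(\beta_k|\dot x_k|/x_k^2)$.

*Step (ii): Bounds on the four terms.* We bound the absolute value of coordinate $k$ of each term in (27), using Lemma A.1 and $\Lambda\le\Lambda^2=\epsilon N$.

The first term is at most

$$2\beta_k\Lambda^2|\dot x_k|+2\Lambda|\dot x_l|\le2\epsilon\beta_k\frac{|\dot x_k|}{x_k}+2\epsilon N|\dot x_l|.$$

For the second term, use $G_{kk}\le D_k$ with the first bound on $\mu_k$ in (14), and $|G_{lk}|\le2\Lambda$ with the second bound on $\mu_l$. The term is at most

$$4\epsilon\beta_k\frac{\dot x^0_k}{x^0_k}+8\epsilon\frac{\dot x^0_l}{\sqrt{x^0_l}}.$$

For the third term, the identity $n\nu_k=x_k-\mu_k/D_k$ gives

$$G_{kk}|\nu_k|\le\frac{G_{kk}x_k+|\mu_k|}n\le\frac{12\epsilon\beta_k}K.$$

Also $|G_{lk}\nu_l|\le8\epsilon x_l\le8\epsilon/K$. The third term is thus at most $20\epsilon\beta_k|\dot x_k|/x_k$.

For the fourth term, (12) gives $nD_k(P^{-1})_{kk}\le1$ and $nD_k|(P^{-1})_{lk}|\le F/q_l\le2Fx_l/\beta_l$. By the bound on $\nu$ in (14), the term is at most

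$$4\epsilon\beta_k\frac{|\dot x_k|}{x_k}+8\epsilon N|\dot x_l|.$$

*Step (iii): Integration.* We have $x_l^{0\prime}-x_l^0=Nx_l-Mx_l'\le Nd_l$. By the Cauchy–Schwarz inequality,

$$\int\frac{\dot x^0_l}{\sqrt{x^0_l}}\le\sqrt{Nd_l\,\omega_l}.$$

Adding the four bounds and integrating gives

$$|\mu'_k-\mu_k|\le\epsilon\Big(26\beta_k\ell_k+4\beta_k\omega_k+10Nd_l+8\sqrt{Nd_l\,\omega_l}\Big).$$

Multiply by $d_k$ and sum over $k$. Since $\beta_k\ge1$,

$$20Nd_bd_s\le10U,\qquad8\sum_kd_k\sqrt{Nd_l\,\omega_l}\le4\sum_k(Nd_k^2+d_l\omega_l)\le4U+4V.$$

Hence $d\cdot(\mu'-\mu)\le\epsilon(40U+8V)$, and (26) becomes

$$(1-2\eta-40\epsilon)\,U+(1-8\epsilon)\,V\le0.$$

Condition (11) says that $40\epsilon<1-2\eta$. Both coefficients are therefore positive, which contradicts $U>0$. $\blacksquare$

**Proof of Corollary 4.4.** If $N\ge160$ and $F\le N^{3/2}/13$, then

$$N+F<2N^{3/2}/\sqrt{160}=N^{3/2}/\sqrt{40}.$$

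So (11) holds with $\eta=0$, and Propositions 3.2 and 4.3 give the lower bound. The upper bound is Proposition 4.2 with $R=2$ and $L=N$. $\blacksquare$

## References

Acemoglu, D. and Ozdaglar, A. (2007). Competition and efficiency in congested markets. *Mathematics of Operations Research*, 32(1):1–31.

Anderson, S. P. and Peitz, M. (2020). Media see-saws: Winners and losers in platform markets. *Journal of Economic Theory*, 186:104990.

Armstrong, M. (2006). Competition in two-sided markets. *RAND Journal of Economics*, 37(3):668–691.

Chen, Y. and Riordan, M. H. (2008). Price-increasing competition. *RAND Journal of Economics*, 39(4):1042–1058.

Chica, C., Guo, Y. and Lerman, G. (2025). Competition and collusion in two-sided markets with an outside option. arXiv:2505.06109.

Ekmekci, M., White, A. and Wu, L. (2022). Platform competition and interoperability: The net fee model. Working paper, August 2022 version.

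Hofbauer, J. and Sandholm, W. H. (2007). Evolution in games with randomly disturbed payoffs. *Journal of Economic Theory*, 132(1):47–69.

Nguyen, T., Zhou, H., Berry, R. A., Honig, M. L. and Vohra, R. (2016). The cost of free spectrum. *Operations Research*, 64(6). arXiv:1507.07888.

Peitz, M. and Sato, S. (2024). Asymmetric platform oligopoly. CRC TR 224 Discussion Paper No. 428.

Rochet, J.-C. and Tirole, J. (2003). Platform competition in two-sided markets. *Journal of the European Economic Association*, 1(4):990–1029.

Tan, G. and Zhou, J. (2021). The effects of competition and entry in multi-sided markets. *Review of Economic Studies*, 88(2):1002–1030.
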